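# When Does Efficiency Meet Equity under Equal Toll Refunds?

Claude

*Autonomous unpublished manuscript*

## Abstract

Road tolls relieve congestion but widen inequality, and refunding the revenue is the usual remedy. Jalota et al. proved that if refunds can be tailored to each user's income and value of time, then a single scheme minimizes both system cost and wealth inequality among the schemes that leave nobody worse off. We ask for which populations this remains true, on every network, when everyone must receive the same refund.

We answer the question for non-atomic congestion games with one origin-destination pair, in which values of time are nondecreasing in income and trips are too short to reorder incomes. For any continuous, scale-independent inequality measure that obeys the transfer principle, the property holds exactly when inequality is a nondecreasing function of system cost alone, the same function on every network. For the Gini coefficient, this happens exactly when values of time are either identical, or log-logistic and no more unequal than incomes. For the Theil and Atkinson indices, it happens only when values of time are identical.

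We also characterize the populations for which no cost-reducing toll with an equal refund can raise the Gini coefficient. When values of time are proportional to income, an equally refunded toll that gives users different travel times always lowers the Gini coefficient of Weibull incomes. It always raises the Gini coefficient of Pareto incomes and the Theil index of lognormal incomes.

## 1 Introduction

Congestion pricing has been the standard prescription for crowded roads since Pigou [1], and its effect on the poor is the standard objection to it. Gemici et al. [2] made the objection precise by showing that, for users who share an origin-destination (O-D) pair, tolls without refunds increase inequality. Jalota et al. [3] showed that congestion pricing and revenue refunding (CPRR) schemes can reverse this effect. Their main theorem states that, among the schemes that leave no user worse off, one scheme minimizes both total system cost and wealth inequality.

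That theorem uses refunds that depend on each user's income and value of time. A planner without this information can still divide the revenue equally. In every experiment reported in [3], such *anonymous* refunds also lowered the Gini coefficient.

They need not do so. Take two parallel links with travel times $x$ and $1$. Let 90% of the users have value of time 1 and the rest value of time 2, with incomes in the same ratio. The system optimum sends 45% of the users over the first link. It is enforced by a toll of $0.55$, which funds a refund of $0.2475$. Each poor user gains $0.2475$ and each rich user gains $0.7975$. The rich have twice the income and more than three times the gain, so inequality rises. This prompts our question: *for which populations do efficiency and equity agree on every network when refunds are equal?*

**Contributions.** Unless stated otherwise, we consider one O-D pair, values of time that are nondecreasing in income, and trips too short to reorder incomes (Section 3).

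1. *We characterize when lowering cost never raises inequality above its untolled level.* For the Gini coefficient and other rank-dependent measures, this is decided by an explicit test on the population (Proposition 1). Every population with finitely many values of time, not all equal, fails the test.

2. *We show that agreement at the optimum forces agreement everywhere.* Take any continuous, scale-independent measure that obeys the transfer principle. If the theorem of [3] holds for anonymous schemes on every network, then inequality depends on the network and the tolls only through the total system cost (Theorem 1).

3. *We identify the populations for which this happens.* For the Gini coefficient, the value of time at rank $u$ must be $c\,(u/(1-u))^{\gamma}$, where $\gamma\ge0$ is at most the Gini coefficient of income. For $\gamma>0$ this is the log-logistic law, which Fisk [4] proposed as a model of incomes. Every other rank-dependent measure has its own family. Strictly convex measures, such as those of Theil and Atkinson, admit only identical values of time (Theorem 2).

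4. *We extend the results in two directions.* If the distribution of values of time has no gaps, the characterization is unchanged when users may choose from any finite menu of route lotteries and payments. The formula for the Gini coefficient of a log-logistic population also holds, to first order, with several O-D pairs that are independent of income.

Throughout, anonymous schemes are compared with one another. We do not claim that they match the performance of personalized refunds.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat Pareto improving and optimal anonymous schemes, and Section 6 gives the extensions. Sections 7 and 8 discuss the results and conclude. Deferred proofs are in the appendix.

## 2 Related Work

Work on uniform refunds has mostly asked whether every user gains. Arnott et al. [5] study this question in the bottleneck model, Eliasson [6] on networks with one O-D pair, and Guo and Yang [7] on general networks. Mayet and Hansen [8], Liu et al. [9], and Nie and Liu [10] examine how the answer depends on the distribution of values of time in simple networks. The example above shows that every user can gain while inequality rises.

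Closer to us are studies that use an inequality index. Gemici et al. [2] compute efficiency-equality trade-offs on parallel links without refunds. Wu et al. [11] use the Gini coefficient to design tolls and tradable credits for a given network. In a model of the commons, Bandhu and Lahkar [12] find the incentive-compatible transfers that minimize the Gini coefficient at the efficient state. The closest result is Theorem 1 of Jalota et al. [3]. To our knowledge, the populations for which it survives anonymity have not been characterized before.

Redistribution under private information is studied by Condorelli [13], Akbarpour et al. [14], and Gao and Luo [15], and with Gini weights by Simula and Trannoy [16]. Our accounting tools are standard. Lemma 1 is a form of Myerson's payment identity [17]. Lemma 2 combines it with the additivity of rank-dependent indices [18], as in Kakwani's measurement of tax progressivity [19]. The main new step is the necessity proof in Section 5. It resembles an envelope argument, except that the network changes at every step and the inequality measure need not be differentiable.

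## 3 Preliminaries

We use the model of [3] with a continuum of user types, as in [2].

### 3.1 Users and Traffic Flow

Users are indexed by their rank $u\in(0,1)$, which is uniformly distributed. User $u$ has income $q(u)$ and value of time $v(u)$. Both functions are positive, nondecreasing and integrable. The finitely many user groups of [3] correspond to step functions. We write $\bar f=\int_0^1 f$ and ignore null sets of users.

A *network* is a finite directed graph with one origin and one destination. Each edge has a differentiable, convex, nondecreasing travel-time function that is positive at positive flow. A flow assigns each user a path, and $t_P$ denotes the resulting travel time of path $P$.

### 3.2 Anonymous CPRR Schemes

**Definition 1 (Anonymous Scheme).** An *anonymous scheme* consists of edge tolls $\tau_e\ge0$ and a flow in which every user takes a path minimizing $v(u)t_P+\tau_P$, where $\tau_P=\sum_{e\in P}\tau_e$. Everyone receives the same refund $r$, equal to the mean toll paid. The travel cost and ex-post income of user $u$ are
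$$\mu(u)=\min_P\{v(u)t_P+\tau_P\}-r,\qquad y(u)=q(u)-\beta\mu(u),$$
where $\beta>0$ is the weight of the trip in a user's budget.

Without tolls, all users have the same travel time $T^0$. A scheme is *user-favorable* if $\mu\le T^0v$.

As in [2, 3], trips are small relative to incomes. Precisely, we fix $H>0$ such that
$$q-\beta Hv\ \text{ is nonnegative and nondecreasing.}\tag{1}$$
We consider only networks with $T^0<H$, and only schemes in which every trip takes less than $H$. When $v=\omega q$, condition (1) says only that $\beta\omega H\le1$. A *population* is a tuple $(q,v,\beta,H)$ with these properties.

### 3.3 Efficiency and Inequality Metrics

**Total system cost.** The cost of a flow is $C=\int_0^1v(u)t(u)\,du$, where $t(u)$ is the travel time of user $u$. Since all revenue is refunded, $\bar\mu=C$. The untolled cost is $C_0=T^0\bar v$.

**Wealth inequality.** For $a>0$, let $\mathcal Y_a$ be the set of nondecreasing income profiles $y$ with $aq\le y\le(q+\bar q)/a$. An *inequality measure* is a real function $W$ on $\bigcup_a\mathcal Y_a$ with three properties.

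1. *Scale independence:* $W(\lambda y)=W(y)$ for $\lambda>0$.
2. *Transfer principle:* if $y$ and $y'$ have equal means, $y'\ge y$ below some rank and $y'\le y$ above it, then $W(y')\le W(y)$.
3. *Continuity:* $W(y_n)\to W(y)$ whenever $y_n\to y$ pointwise within one set $\mathcal Y_a$.

Two classes of measures are of particular interest.

A *rank-dependent* measure [18] is given by a concave, continuously differentiable function $\psi$ on $[0,1]$ that vanishes at the endpoints and is positive between them. It is
$$W(y)=N(y)/\bar y,\qquad N(y)=-\int_0^1\psi'(u)\,y(u)\,du.$$
The Gini coefficient has $\psi(u)=u(1-u)$. For a rank-dependent measure, we write
$$G=N(q)/\bar q,\qquad \gamma=N(v)/\bar v$$
for the inequality of incomes and of values of time.

We call $W$ *strictly convex* if $W((y+y')/2)<\max\{W(y),W(y')\}$ for all distinct profiles with equal means. Examples are the Theil index $\int(y/\bar y)\log(y/\bar y)$, the other generalized entropy indices, the Atkinson indices and the coefficient of variation. We assume that the integral defining the index is finite at $q$. Continuity then follows by dominated convergence.

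Finally, for $0<C<H\bar v$ we define
$$\Phi(C)=W\big(q-\beta Cv/\bar v\big).$$
This is the inequality that results when the system cost is $C$, no tolls are paid, and everyone has the same travel time. The function $\Phi$ is continuous, and untolled inequality equals $\Phi(C_0)$.

## 4 Pareto Improving Anonymous Schemes

Following [3], we call a scheme *Pareto improving* if neither its system cost nor its inequality exceeds the untolled value. This is a different property from being user-favorable. With personalized refunds, every toll with $C\le C_0$ can be made Pareto improving [3, Proposition 1]. In this section we determine when the equal refund suffices.

### 4.1 Equilibrium Incomes

A *cut* is a pair $(u,k)$ with $0<u<1$ and $v(u-)\le k\le v(u+)$. It describes a time saving that is sold at price $k$ per unit of time and bought by the users above rank $u$. Define
$$V(u)=\int_u^1v,\qquad h_{u,k}(z)=(v(z)-k)^++k(1-u).$$
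The function $h_{u,k}$ is a user's surplus from one unit of this saving plus the refund that it funds. Its mean is $V(u)$, and $0\le h_{u,k}\le v+\bar v$.

**Lemma 1 (Ex-Post Incomes).** *For every anonymous scheme there are $T<H$, cuts $(u_j,k_j)$ and numbers $s_j>0$, for $j=1,\dots,m$, such that $\sum_js_j<T$ and*
$$y=q-\beta Tv+\beta\sum_js_jh_{u_j,k_j},\qquad C=T\bar v-\sum_js_jV(u_j).\tag{2}$$
*Here $m+1$ is the number of distinct travel times, $T$ is the longest, and $T-\sum_j s_j$ is the shortest.*

The proof is in Appendix A.1. By (1), every profile of the form (2) is nondecreasing and lies between $(1-T/H)q$ and $q+\bar q$. Conversely, every such profile with $m=1$ arises from a scheme. It suffices to take two parallel links with constant travel times $T$ and $T-s_1$, and to charge $s_1k_1$ on the faster one.

For a rank-dependent measure, let $F$ be the distribution function of $v$ and set
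$$\Gamma(k)=\int_k^\infty\psi(F(x))\,dx,\qquad D(u,k)=\Gamma(k)-\gamma V(u).$$

**Lemma 2 (Ex-Post Inequality).** *For a rank-dependent measure, $\Gamma(v(0+))=\gamma\bar v$, and every profile (2) satisfies*
$$W(y)=\Phi(C)+\frac{\beta\sum_js_jD(u_j,k_j)}{\bar q-\beta C},\qquad \Phi(C)=G+(G-\gamma)\frac{\beta C}{\bar q-\beta C}.\tag{3}$$
*If $v$ is continuously differentiable, then $\Gamma(v(u))=\int_u^1\psi v'$.*

*Proof.* The functional $N$ is linear, vanishes on constants, and takes the value $\psi(u)$ on the indicator of $(u,1)$. Writing $(v-k)^+=\int_k^\infty\mathbf 1\{v>x\}\,dx$ gives $N((v-k)^+)=\Gamma(k)$. Hence $N(h_{u,k})=\Gamma(k)$ and $\Gamma(v(0+))=N(v)=\gamma\bar v$. Applying $N$ to (2) gives
$$N(y)=G\bar q-\beta\gamma C+\beta\sum_js_jD(u_j,k_j).$$
Dividing by $\bar y=\bar q-\beta C$ proves (3).

Now let $v$ be continuous and $u<u'$. For $x$ strictly between $v(u)$ and $v(u')$ we have $F(x)\in[u,u']$. Therefore
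$$\Gamma(v(u))-\Gamma(v(u'))=\psi(z)\,\big(v(u')-v(u)\big)\quad\text{for some }z\in[u,u'].\tag{4}$$
If $v$ is continuously differentiable, it follows that $\Gamma\circ v$ has derivative $-\psi v'$. It also tends to $0$ as $u\to1$, which proves the last claim. ∎

### 4.2 When Every Cost Reduction Is Pareto Improving

**Proposition 1 (Pareto Improvement on Every Network).** *Let $W$ be rank-dependent. Every anonymous scheme with $C\le C_0$, on every network, is Pareto improving if and only if $\gamma\le G$ and $D\le0$ at every cut.*

*Proof.* Under the two conditions, (3) gives $W(y)\le\Phi(C)\le\Phi(C_0)$.

For the converse, fix a cut $(u,k)$, a time $T\in(0,H)$ and $\alpha\in(0,1]$. For small $s>0$, consider two parallel links with the positive travel times
$$t_1(x)=T-s+\frac{2\alpha s}{u}\big(x-(1-u)\big),\qquad t_2(x)=T+\frac{2(1-\alpha)s}{u}(x-u).$$
Without tolls the flows are $(1-u/2,\,u/2)$, so $T^0=T-(1-\alpha)s$. With toll $sk$ on the first link, it is an equilibrium for the users above rank $u$ to take that link. This scheme has the single cut $(u,k)$ and cost $C=T\bar v-sV(u)$.

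Choose $1-\alpha=V(u)/\bar v$. Then $C=C_0$, and (3) forces $D(u,k)\le0$.

Next choose $\alpha=1$. Then $C<C_0$, and $y$ is the untolled profile plus $\beta sh_{u,k}$. Thus $W(y)$ is a weighted average, with positive weights, of $\Phi(T\bar v)$ and $\Gamma(k)/V(u)$. Pareto improvement requires $\Gamma(k)/V(u)\le\Phi(T\bar v)$. Letting $u\to0$ and then $T\to0$ gives $\gamma\le G$. ∎

Suppose now that $v=\omega q$, as in the canonical model of [2] and in Corollary 1 of [3]. Then untolled inequality equals ex-ante inequality. We say that a scheme *sorts users* if they do not all have the same travel time. For several standard income distributions, the direction of the effect depends on neither the network nor the tolls.

**Corollary 1 (Values of Time Proportional to Income).** *Let $W$ be the Gini coefficient and let $v=\omega q$ be continuously differentiable. Put $\eta(u)=u(1-u)q'(u)/q(u)$. Every anonymous scheme that sorts users has*

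- *$W(y)<W(q)$ if $\eta$ is strictly decreasing;*
- *$W(y)=W(q)$ if $\eta$ is constant;*
- *$W(y)>W(q)$ if $\eta$ is strictly increasing.*

*Proof.* Here $\gamma=G$, so $\Phi\equiv G$. By Lemma 2, $D(u,v(u))=\int_u^1(\eta-\gamma)v$, and the integral over all of $(0,1)$ is zero. If $\eta$ is strictly decreasing, then $\eta-\gamma$ changes sign once, from positive to negative, so $D<0$ at every cut. The other cases are analogous. Now apply (3). ∎

The table lists examples. Here $a>0$ is any value for which the mean is finite.

| Incomes | $q(u)$, up to scale | $\eta(u)$ | Gini coefficient |
|---|---|---|---|
| Weibull | $(-\log(1-u))^a$ | $au/(-\log(1-u))$ | falls |
| Singh–Maddala [20], $p>1$ | $((1-u)^{-1/p}-1)^a$ | $au/\big(p(1-(1-u)^{1/p})\big)$ | falls |
| Log-logistic | $(u/(1-u))^a$ | $a$ | unchanged |
| Pareto | $(1-u)^{-a}$ | $au$ | rises |

The increase in inequality found in [2] also survives an equal refund in two other common models.

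**Proposition 2 (Finitely Many Groups and Lognormal Incomes).**

(i) *Suppose $v$ takes finitely many values, not all equal. Then the test of Proposition 1 fails. If also $v=\omega q$, some two-link network has a system-optimal, user-favorable anonymous scheme that strictly increases every rank-dependent measure.*

(ii) *Suppose $q$ is lognormal and $v=\omega q$. Then every anonymous scheme that sorts users strictly increases the Theil index.*

The proof is in Appendix A.2.

## 5 Optimal Anonymous Schemes

We now turn to the main theorem of [3]. The following definition states its conclusion for anonymous schemes.

**Definition 2 (Aligned Population).** A population is *aligned* for $W$ if the following holds on every network. Whenever the system cost attains a minimum over the user-favorable anonymous schemes, at least one of the minimizers also minimizes $W(y)$ over those schemes.

This asks something of only one scheme per network. Our first theorem shows that it determines the inequality of every scheme.

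**Theorem 1 (Inequality Is a Function of Cost).** *Let $W$ be any inequality measure. A population is aligned for $W$ if and only if $\Phi$ is nondecreasing and every anonymous scheme, on every network, satisfies $W(y)=\Phi(C)$.*

Our second theorem solves this condition.

**Theorem 2 (The Aligned Populations).**

(i) *A population is aligned for a rank-dependent measure if and only if*
$$v(u)=c\exp\Big(\kappa\int_{1/2}^u\frac{dz}{\psi(z)}\Big)\qquad\text{for some }c>0\text{ and }0\le\kappa\le G.$$
*In that case $\kappa=\gamma$. For the Gini coefficient, the condition is $v(u)=c\,(u/(1-u))^\kappa$ with $0\le\kappa\le G$.*

(ii) *A population is aligned for a strictly convex measure if and only if $v$ is constant.*

The proofs rely on two lemmas. The first builds a network in which a prescribed cut is efficient and nearby cuts are almost efficient. Call $u$ *regular* if $v$ is continuous at $u$. All but countably many ranks are regular, and the only cut at a regular rank is $(u,v(u))$. Put
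$$\varepsilon(u,z)=(z-u)\,v(u)/V(u).$$
Since $V(u)\ge(1-u)v(u)$, we have $|\varepsilon(u,z)|\le|z-u|/(1-u)$.

**Lemma 3 (A Network with a Prescribed Optimum).** *Let $u$ be regular, and let $s,\delta>0$ and $\theta<H$ satisfy*
$$\delta<\min\{u,1-u\},\qquad s\Big(1+\frac{\delta}{1-u}\Big)<\theta.\tag{5}$$
*There is a network with a slow link of constant travel time $\theta$ and a parallel fast link such that:*

(a) *The untolled travel time is $\theta$.*

(b) *If the slow link carries a share $z$ with $|z-u|\le\delta$, the fast link is quicker by $s(1+\varepsilon(u,z))>0$.*

(c) *The minimum cost over all flows is $\theta\bar v-sV(u)$. It is attained exactly when the slow link carries the share $u$ and the fast link carries the highest values of time.*

*Proof.* For $|z-u|\le\delta$, define the travel time of the fast link by $t(1-z)=\theta-s(1+\varepsilon(u,z))$. By (5), this is an increasing affine function of the flow $1-z$, with values in $(0,\theta)$.

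Extend it to a positive, differentiable, convex, nondecreasing function on $[0,1]$ with $t(1)\ge\theta$. On the left, use a short parabolic arc that levels off to a constant. On the right, add a large quadratic term. Then (b) holds by construction, and (a) holds because $t(1)\ge\theta$.

Suppose the slow link carries any share $z\in[0,1]$, and let $A$ be the set of users on the fast link. The cost is $\theta\bar v$ minus the saving $(\theta-t(1-z))\int_Av$. Write $\varepsilon=\varepsilon(u,z)$. Convexity of $t$ and concavity of $V$ give
$$\theta-t(1-z)\le s(1+\varepsilon),\qquad \int_Av\le V(z)\le V(u)(1-\varepsilon).$$
A positive saving is therefore at most $sV(u)(1-\varepsilon^2)$. It equals $sV(u)$ exactly when $z=u$ and $\int_Av=V(u)$, which proves (c). ∎

The second lemma shows that, in an aligned population, a cut can be moved without changing inequality, provided its cost saving is held fixed. Fix $\theta_1,\dots,\theta_m>0$ with sum $T<H$. For regular ranks $\mathbf u=(u_1,\dots,u_m)$ and positive savings $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_m)$, write
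$$Y(\mathbf u,\boldsymbol\lambda)=q-\beta Tv+\beta\sum_j\frac{\lambda_j}{V(u_j)}\,h_{u_j,v(u_j)}.$$

**Lemma 4 (Moving the Cuts).** *Suppose the population is aligned for $W$. If all $u_j$ and $w_j$ are regular and $0<\lambda_j<\theta_jV(\max\{u_j,w_j\})$ for each $j$, then*
$$W(Y(\mathbf u,\boldsymbol\lambda))=W(Y(\mathbf w,\boldsymbol\lambda)).$$

*Proof.* **One short move.** Put $s_j=\lambda_j/V(u_j)$, and let $\delta$ satisfy (5) for every triple $(u_j,s_j,\theta_j)$. Connect the corresponding $m$ networks of Lemma 3 in series. Users choose their links separately at each stage, costs add over stages, and the untolled travel time is $T$.

Charge $s_jv(u_j)$ on the $j$-th fast link, and send the users above rank $u_j$ over it. This is an anonymous scheme with profile $Y(\mathbf u,\boldsymbol\lambda)$. It is user-favorable because the functions $h$ are nonnegative. By Lemma 3(c), it minimizes cost over all flows.

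Every other cost-minimizing scheme has the same profile. Indeed, its slow share at stage $j$ is $u_j$, so the two links differ in time by $s_j$. Write the difference of their tolls as $s_jk$. The equilibrium condition makes $(u_j,k)$ a cut, and regularity gives $k=v(u_j)$. Any toll common to both links is returned by the refund. By alignment, $Y(\mathbf u,\boldsymbol\lambda)$ therefore minimizes $W$ among the user-favorable schemes on this network.

Now take regular ranks $z_j$ with $|z_j-u_j|\le\delta$. On the same network, charge $s_j(1+\varepsilon(u_j,z_j))v(z_j)$ on the $j$-th fast link, and send the users above rank $z_j$ over it. By Lemma 3(b), this is another user-favorable scheme. Hence
$$W(Y(\mathbf u,\boldsymbol\lambda))\le W(Y(\mathbf z,\boldsymbol\lambda')),\qquad \lambda_j'=\lambda_j\,\rho(u_j,z_j),\tag{6}$$
where $\rho(u,z)=(1+\varepsilon(u,z))V(z)/V(u)>0$.

To estimate $\rho$, write $V(z)/V(u)=1-\varepsilon-\zeta$, where $\varepsilon=\varepsilon(u,z)$ and
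$$0\le\zeta=\frac1{V(u)}\int_u^z\big(v(x)-v(u)\big)\,dx\le\frac{|z-u|\,|v(z)-v(u)|}{V(u)}.$$
Since $|\varepsilon|<1$ and $|z-u|\le\delta$,
$$0\le1-\rho(u,z)=\varepsilon^2+(1+\varepsilon)\zeta\le\delta\left(\frac{|z-u|}{(1-u)^2}+\frac{2|v(z)-v(u)|}{V(u)}\right).\tag{7}$$

**Many short moves.** Choose $[a,b]\subset(0,1)$ containing all the $u_j$ and $w_j$. Let $\delta<\min\{a,1-b\}$ be small enough that
$$\lambda_j\Big(1+\frac\delta{1-b}\Big)<\theta_jV(\max\{u_j,w_j\})\quad\text{for all }j.$$
Move each coordinate monotonically from $u_j$ to $w_j$ through regular ranks, in steps of length at most $\delta$. Apply (6) at each step, with a new network each time. The savings never increase and $V$ is decreasing, so (5) holds throughout. We obtain
$$W(Y(\mathbf u,\boldsymbol\lambda))\le W(Y(\mathbf w,\boldsymbol\lambda^\delta)),$$
where $\lambda^\delta_j/\lambda_j$ is the product of the factors $\rho$ along coordinate $j$.

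Each coordinate moves monotonically and $v$ is monotone, so summing (7) gives
$$1\ge\frac{\lambda_j^\delta}{\lambda_j}\ge1-\delta\left(\frac1{(1-b)^2}+\frac{2v(b)}{V(b)}\right).$$
Let $\delta\to0$. Continuity yields $W(Y(\mathbf u,\boldsymbol\lambda))\le W(Y(\mathbf w,\boldsymbol\lambda))$. Exchanging $\mathbf u$ and $\mathbf w$ gives equality. ∎

*Proof of Theorem 1.* If $W(y)=\Phi(C)$ with $\Phi$ nondecreasing, then every cost minimizer minimizes inequality.

Conversely, suppose the population is aligned. We show that $W(y)=\Phi(C)$ for every profile of the form (2). For $m=0$ this is the definition of $\Phi$, so let $m\ge1$.

First suppose that all the $u_j$ are regular. Choose $\theta_j>s_j$ with sum $T$ and put $\lambda_j=s_jV(u_j)$, so that $y=Y(\mathbf u,\boldsymbol\lambda)$. By Lemma 4, we can move all the cuts to a common regular rank $w<\min_ju_j$ without changing $W$. For $z>w$ we have $h_{w,v(w)}(z)=v(z)-wv(w)$. As $w\to0$, the profile therefore converges pointwise to
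$$q-\beta Tv+\beta\sum_j\lambda_jv/\bar v=q-\beta Cv/\bar v.$$
By continuity, $W(y)=\Phi(C)$.

For arbitrary cuts, let $y^+$ be the profile obtained by replacing every $k_j$ with $v(u_j+)$, and define $y^-$ likewise with $v(u_j-)$. Approach the ranks $u_j$ from the right, or from the left, through regular ranks, keeping $T$ and the $s_j$ fixed. Continuity gives $W(y^+)=W(y^-)=\Phi(C)$.

Raising $k$ by $\Delta$ within $[v(u-),v(u+)]$ raises $h_{u,k}$ by $\Delta(1-u)$ below rank $u$ and lowers it by $\Delta u$ above rank $u$. The mean is unchanged. Applying the transfer principle one cut at a time gives $W(y^+)\le W(y)\le W(y^-)$, so again $W(y)=\Phi(C)$.

It remains to show that $\Phi$ is nondecreasing. Let $0<C<C'<H\bar v$ and $\theta=C'/\bar v$. Choose a regular $u$ so small that $s=(C'-C)/V(u)<\theta$, and apply Lemma 3 with a small $\delta$. As in the proof of Lemma 4, the cost-minimizing schemes are user-favorable and share one profile. Their cost is $C$. The untolled scheme is also user-favorable, and its cost is $C'$. Alignment gives $\Phi(C)\le\Phi(C')$. ∎

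*Proof of Theorem 2.* (i) Every single cut is realized by some scheme. By Theorem 1 and (3), alignment is therefore equivalent to $D\equiv0$ together with $\gamma\le G$.

Suppose $D\equiv0$. For every $u$,
$$0=D(u,v(u-))-D(u,v(u+))=\psi(u)\big(v(u+)-v(u-)\big),$$
so $v$ is continuous. For $u<u'$, equation (4) now gives
$$\psi(z)\big(v(u')-v(u)\big)=\gamma\int_u^{u'}v\quad\text{for some }z\in[u,u'].$$
Dividing by $u'-u$ and shrinking the interval shows that $v$ is differentiable, with $\psi v'=\gamma v$. This integrates to the stated form, with $\kappa=\gamma$.

Conversely, suppose $\psi v'=\kappa v$. Lemma 2 gives $\Gamma(v(u))=\kappa V(u)$. Letting $u\to0$ shows that $\kappa=\gamma$, and hence $D\equiv0$.

(ii) If $v$ is constant, all users have the same travel cost. Then $y=q-\beta C$ and $W(y)=\Phi(C)$. Adding a positive constant to all incomes and rescaling to the original mean is a change covered by the transfer principle. Hence $\Phi$ is nondecreasing.

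Conversely, suppose the population is aligned. Take any cut $(u,k)$ and any $0<s<T<H$, and put $C=T\bar v-sV(u)$. Consider
$$y=q-\beta Tv+\beta sh_{u,k},\qquad y'=q-\beta Cv/\bar v.$$
Their midpoint also has the form (2), with parameters $T-sV(u)/(2\bar v)$ and $s/2$ in place of $T$ and $s$. All three profiles arise from schemes of cost $C$, so by Theorem 1 they have equal inequality. Strict convexity forces $y=y'$, that is, $h_{u,k}=V(u)v/\bar v$. The left side is constant on $(0,u)$, so $v$ is too. Since $u$ was arbitrary, $v$ is constant. ∎

**Significance of Theorems 1 and 2.** For smooth $v$, a unit of time saved at rank $u$ adds $\beta v(u)$ to total income. Because higher ranks must not prefer that route, it also adds $\beta u(1-u)v'(u)$ to the Gini numerator $N(y)$. Among heterogeneous populations, the ratio of these two effects is the same at every rank only for the log-logistic law. For that law, every toll on every network yields the Gini coefficient
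$$W(y)=\frac{G\bar q-\gamma\beta C}{\bar q-\beta C}.\tag{8}$$
If $\gamma<G$, every cost reduction strictly reduces inequality. This is the case, for example, when $q=\beta Hv+v^a$ with $1<a<1/\gamma$. If $\gamma>G$, the two objectives rank all schemes in opposite orders.

The answer depends on the measure. The extended Gini coefficient with $\psi(u)=(1-u)-(1-u)^\nu$, where $\nu>1$, selects the Singh–Maddala family $v(u)=c\,((1-u)^{1-\nu}-1)^{\kappa/(\nu-1)}$.

Finally, the necessity arguments in Theorem 2 use only profiles with at most one cut. For these measures, a population that is not aligned therefore faces a strict trade-off on some network with just two links.

## 6 Robustness of the Characterization

### 6.1 Menus of Routes and Payments

An uninformed planner could also use route-dependent refunds, unverified income declarations, or lotteries for the fast roads. A *menu scheme* covers all of these. It offers finitely many options, each consisting of a lottery over paths and a payment of either sign. Each user chooses an option minimizing $v(u)$ times the expected travel time plus the payment, and this minimum is the travel cost $\mu(u)$. The mean payment is zero, and each user's expected travel time is less than $H$. Every anonymous scheme is a menu scheme.

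**Proposition 3 (Menus Do Not Change the Answer).** *If $v$ is continuous, Theorems 1 and 2 remain true when anonymous schemes are replaced by menu schemes throughout, including in Definition 2.*

The proof is in Appendix A.3.

### 6.2 Several O-D Pairs and Differences in Taste

Now give each user a class $i$ from a finite set, independently of rank. The class determines an O-D pair and a taste factor $\xi_i>0$. User $(u,i)$ has income $q(u)$ and value of time $\xi_iv(u)$. The refund may depend on the class, provided that total refunds equal total revenue.

Trips can now reorder incomes. We therefore drop (1) and the bound $H$, and use the general form of the Gini coefficient, $W(y)=\mathbb E|y-y'|/(2\,\mathbb Ey)$. Here $y'$ is the income of an independently drawn user.

**Proposition 4 (First-Order Formula on General Networks).** *Let $q$ be strictly increasing and let $v(u)=c\,(u/(1-u))^\gamma$ with $0\le\gamma<1$. For any fixed network, tolls, equilibrium and class-dependent refunds, the Gini coefficient satisfies*
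$$W(y)=G+(G-\gamma)\frac{\beta C}{\bar q}+o(\beta)\qquad\text{as }\beta\to0.$$

The proof is in Appendix A.4. In the terminology of [2], the iniquity index of every such scheme is exactly $(G-\gamma)C/\bar q$. For example, suppose incomes are log-logistic and $v$ has constant income elasticity $e\in(0,1)$. Then $\gamma=eG$, so the iniquity index ranks schemes exactly as system cost does.

## 7 Discussion

With personalized refunds, efficiency and equity agree because the planner can direct any cost saving to the poor. With equal refunds, the users' own route choices determine who receives it. The outcome then depends on the shape of the distribution of values of time. Weibull and Pareto incomes with the same mean and Gini coefficient give opposite conclusions in Corollary 1, so the choice of distribution in a numerical study can decide the sign of its result.

Exact alignment is exceptional, but (3) also bounds the trade-off when it fails. Take a rank-dependent measure with $\gamma\le G$. Since $D\to0$ as $u\to0$, we have $\inf D\le0\le\sup D$. Moving from a scheme of cost $C$ to any cheaper scheme therefore raises inequality by at most
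$$\frac{\beta H\,(\sup D-\inf D)}{\bar q-\beta C}.$$
The numerator depends only on the population, so it can be estimated without a traffic model.

## 8 Conclusion

For one O-D pair and values of time ordered by income, we determined when equally refunded tolls involve no trade-off between efficiency and equity on any network. Inequality must be a nondecreasing function of system cost alone. For the Gini coefficient this singles out identical or log-logistic values of time, and for strictly convex measures it leaves only identical ones.

Several cases remain open. We have not treated O-D pairs that are correlated with income, or refunds based on a few verified income brackets. Our result for menus also excludes distributions with gaps, where lotteries give the planner additional freedom in setting payments.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $T=T_0>\dots>T_m>0$ be the distinct travel times of the paths with positive flow. Used paths with the same time $T_i$ have the same toll, which we call $p_i$. Let $A_i$ be the set of users with time $T_i$, and put
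$$s_j=T_{j-1}-T_j,\qquad k_j=\frac{p_j-p_{j-1}}{s_j},\qquad u_j=|A_0\cup\dots\cup A_{j-1}|.$$
At equilibrium, $v\le k_j$ on $A_{j-1}$ and $v\ge k_j$ on $A_j$. Each $A_j$ has positive measure, so $k_1\le\dots\le k_m$. Hence $v\le k_j$ on $A_0\cup\dots\cup A_{j-1}$ and $v\ge k_j$ elsewhere. This gives $|\{v<k_j\}|\le u_j\le|\{v\le k_j\}|$, which says that $(u_j,k_j)$ is a cut.

Before the refund, a user in $A_i$ has cost
$$vT_i+p_i=vT+p_0-\sum_{j\le i}s_j(v-k_j)=vT+p_0-\sum_{j=1}^ms_j(v-k_j)^+.$$
The mean toll is $r=p_0+\sum_js_jk_j(1-u_j)$. Subtracting gives $\mu=Tv-\sum_js_jh_{u_j,k_j}$, and taking means gives the formula for $C$. ∎

### A.2 Proof of Proposition 2

(i) Let $k$ be the lowest value of time, and let $u$ be interior to the interval of ranks with that value. By Lemma 2, $\Gamma(k)=\gamma\bar v$. Since $v$ is not constant, $\gamma>0$. Thus
$$D(u,k)=\gamma\big(\bar v-V(u)\big)>0$$
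for every rank-dependent measure.

Now apply Lemma 3 at $u$ and charge $sk$ on the fast link. The resulting scheme is system-optimal and user-favorable, and it has the single cut $(u,k)$. If $v=\omega q$, then $\Phi\equiv G$, and (3) gives $W(y)>G$.

(ii) Write $q/\bar q=e^{\sigma Z-\sigma^2/2}$, with $Z$ standard normal and $\sigma>0$. Gaussian integration by parts gives $\mathbb E[Zg(v)]=\sigma\,\mathbb E[vg'(v)]$ for Lipschitz functions $g$.

We have $\mathbb E[vg'(v)]=\mathbb E[g(v)]$ for $g(x)=x$. The same holds for $g(x)=(x-k)^++k(1-u)$ when $(u,k)$ is a cut, since both sides equal $V(u)$. By (2), $y$ is a linear combination of such functions of $v$, so $\mathbb E[Zy]=\sigma\bar y$.

Put $\hat y=y/\bar y$ and $\hat q=q/\bar q$. Then $\mathbb E[\hat y\log\hat q]=\sigma^2/2=\mathbb E[\hat q\log\hat q]$. For the Theil index, it follows that
$$W(y)-W(q)=\mathbb E\big[\hat y\log(\hat y/\hat q)\big].$$
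This relative entropy is positive unless $y$ is proportional to $q$. If the scheme sorts users, then $y$, as a function of $v$, has a kink at $k_1$. It is therefore not proportional to $q$. ∎

### A.3 Proof of Proposition 3

The proof of Lemma 1 applies with options in place of paths, payments in place of tolls, and $r=0$. So every menu scheme has a profile of the form (2). Lemma 3(c) holds for lotteries too, with $\int_Av$ replaced by $\int v\pi$, where $\pi(u)$ is the probability that user $u$ takes the fast link. The only other step that needs checking is that all cost minimizers on the series network of Lemma 4 have the same profile.

Take a cost-minimizing menu on that network. By Lemma 3(c), a user takes fast link $j$ with probability one if $v>v(u_j)$, and with probability zero if $v<v(u_j)$. The travel cost is $M(v(u))$, where $M$ is the minimum of finitely many affine functions. Wherever $M$ is differentiable, its slope is the expected travel time of the users with that value of time.

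If $v$ is constant, then $\mu\equiv C$ and there is nothing to prove. Otherwise the range of $v$ is an interval, and by continuity each of its open subintervals contains a positive mass of users. Hence
$$M'(x)=T-\sum_js_j\mathbf 1\{x>v(u_j)\}$$
on that interval, apart from finitely many points. This determines $\mu$ up to a constant, which is fixed by $\bar\mu=C$. The remaining proofs apply unchanged. ∎

### A.4 Proof of Proposition 4

Apply the argument of Appendix A.1 to class $i$, with travel times multiplied by $\xi_i$. It gives
$$\mu(\cdot,i)=Tv-\sum_js_jh_{u_j,k_j}+\text{constant},$$
where $T\bar v-\sum_js_jV(u_j)$ is the mean time cost $C_i$ of the class. For the given $v$ we have $D\equiv0$, as shown in the proof of Theorem 2(i). Hence $N(\mu(\cdot,i))=\gamma C_i$. Averaging over classes and using budget balance, we obtain
$$\mathbb E[(2u-1)y]=G\bar q-\beta\gamma C,\qquad \mathbb Ey=\bar q-\beta C.$$

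For two independent users,
$$\mathbb E[(2u-1)y]=\tfrac12\,\mathbb E[\operatorname{sgn}(u-u')(y-y')].$$
This differs from the Gini numerator $\tfrac12\mathbb E|y-y'|$ only through the pairs whose income order is reversed, which form the reranking term of [21]. For such a pair, $|q-q'|+|y-y'|=\beta|\mu-\mu'|$. The difference therefore lies between $0$ and
$$\beta\,\mathbb E\Big[|\mu-\mu'|\;\mathbf 1\{|q-q'|\le\beta|\mu-\mu'|\}\Big].$$
The cost $\mu$ is integrable and does not depend on $\beta$, and $q\ne q'$ almost surely. By dominated convergence, this bound is $o(\beta)$. Thus (8) holds up to $o(\beta)$, and expanding it in $\beta$ proves the claim. ∎
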